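# HOW MUCH HARDER IS A ROBUST CHOICE TO FIND THAN TO CHECK?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A few measurements may justify a choice, but which measurements do so can depend on the unknown vector. We determine the cost of not knowing them in advance. Candidates are unit directions scored by their squared positive cosine with a gradient, and the gradient is observed through exact linear queries. Suppose that every gradient has $n$ queries that certify a robustly $\varepsilon$-optimal candidate. For $0<\gamma\le1$, we give a deterministic selector that certifies tolerance $(1+\gamma)\varepsilon$ using
$$O\big(n\,(1/\gamma+\log\log(1/\varepsilon))\big)$$
queries. The bound depends on neither the dimension nor the number of candidates. For small $\varepsilon$ and $n\gtrsim\log(1/(\varepsilon\gamma))$, it is optimal up to a constant factor, even among randomized selectors. The number of adaptive rounds is optimal in the same sense. Some slack is essential: at tolerance exactly $\varepsilon$, finding a certificate can require $2^{\Omega(n)}$ queries.

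## 1 INTRODUCTION

Consider two auditors who must justify choosing an update from a fixed list. The first receives untrusted advice about what to measure and only checks that the responses support the choice. The second must discover suitable measurements alone. How many more measurements does the second auditor need?

We ask this in the model of *What Does Robust Selection Reveal About the Alternatives?* (Anonymous, 2027). A unit candidate $u_j$ has quality
$$\kappa_j(g)=\frac{[\langle g,u_j\rangle]_+^2}{\|g\|^2}$$
at a nonzero gradient $g$. A choice is justified when it is within $\varepsilon$ of the best for every gradient compatible with the measurements. That paper starts from a justified choice and shows that the alternatives' qualities can remain uncertain by order $\sqrt\varepsilon$.

This leftover uncertainty makes the search for a justification circular. A short justification measures close competitors accurately and distant ones coarsely. The coarse measurements may be too inaccurate to show which competitors are close.

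We show that the circularity is cheap to resolve if the second auditor receives slightly more tolerance. Doubling the tolerance reduces the overhead to order $\log\log(1/\varepsilon)$ for every candidate family. A relative slack $\gamma$ adds a term $1/\gamma$. Both terms are necessary, and with no slack the overhead can be exponential.

## 2 MODEL: CHECKING A CHOICE AND FINDING ONE

Let $U=\{u_1,\dots,u_K\}\subset\mathbb R^d$ be a known family of unit vectors. A query $v$ returns $\langle g,v\rangle$. A *batch* is a set of queries chosen together. If the queries so far span $W$, their responses determine $p=P_Wg$ and the fiber $F=p+W^\perp$. Define the convex function
$$M(x)=\max_j[\langle x,u_j\rangle]_+^2 .$$
The history *certifies candidate $k$ to tolerance $\varepsilon$* if
$$M(x)\le[\langle x,u_k\rangle]_+^2+\varepsilon\|x\|^2\qquad\text{for all }x\in F. \tag{1}$$
This is the robust selection condition of Anonymous (2027), multiplied by $\|x\|^2$.

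**Definition 1 (Certificate size).** An *$\varepsilon$-certificate at $g$* is a subspace $V$ containing a candidate $u_k$ for which (1) holds on $g+V^\perp$. Let $n_\varepsilon(U)$ be the least $n$ such that every nonzero $g$ has an $\varepsilon$-certificate of dimension at most $n$.

Let $Q^{\rm det}_\varepsilon(U)$ be the least query cap of a deterministic adaptive selector that always reaches (1). Let $Q^{\rm ran}_\varepsilon(U)$ be the least cap of a randomized selector that reaches (1) with probability at least $1/2$ for each fixed $g\ne0$. Measuring the selected direction costs one query, so
$$n_\varepsilon(U)-1\le Q^{\rm ran}_\varepsilon(U)\le Q^{\rm det}_\varepsilon(U).$$

**A geometric description.** Put $\theta=\max_j\kappa_j(g)$, and suppose $V$ contains $g$ and a best candidate. For $0<\varepsilon\le1/2$, Proposition 2 of Anonymous (2027) says that $V$ certifies this candidate exactly when
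$$\operatorname{dist}(u_j,V)^2\le\varepsilon\,\frac{\varepsilon+\theta-\kappa_j(g)}{\varepsilon+\theta}\qquad\text{for every }j. \tag{2}$$
Let $w_\varepsilon(U)$ be the maximum over $g$ of the least dimension of any subspace satisfying (2). This is a Kolmogorov-type approximation dimension, in which worse candidates may lie farther from the subspace. Adjoining $g$ and a best candidate shows that $|n_\varepsilon(U)-w_\varepsilon(U)|\le2$.

## 3 A TIGHT LAW FOR THE COST OF FINDING A CERTIFICATE

**Theorem 2 (Finding with slack).** *Let $0<\varepsilon\le1/2$, $0<\gamma\le1$, and $n_\varepsilon(U)\le n$. A deterministic selector certifies tolerance $(1+\gamma)\varepsilon$ using at most*
$$\frac1\gamma+\log_2\log_2\frac1\varepsilon+O\Big(\log\frac2\gamma\Big)$$
*batches of at most $n+1$ queries each. The implied constant is absolute.*

**Theorem 3 (A matching obstruction).** *There are absolute constants $\varepsilon_0,c_*,C_*>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $0<\gamma\le1$, and $n\ge C_*\log(1/(\varepsilon\gamma))$. Put $T=1/\gamma+\log\log(1/\varepsilon)$. Some finite unit family satisfies*
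$$n_\varepsilon(U)\le n,\qquad Q^{\rm ran}_{(1+\gamma)\varepsilon}(U)\ge c_*nT.$$
*For this family and tolerance, success with probability $1/2$ also requires $c_*T$ batches, even if each batch may contain $2^{c_*n}$ queries.*

**Corollary 4 (No slack).** *Fix $0<\varepsilon\le\varepsilon_0$. For all large $n$, some family has $n_\varepsilon(U)\le n$ and $Q^{\rm ran}_\varepsilon(U)\ge2^{\Omega(n)}$.*

The corollary follows by taking $\gamma=e^{-n/(2C_*)}$ and using $Q^{\rm ran}_\varepsilon\ge Q^{\rm ran}_{(1+\gamma)\varepsilon}$.

**What the law says.** In the range of Theorem 3, the largest cost among families with certificate size at most $n$ is $\Theta(nT)$, with or without randomization. The upper bound also applies to each individual family. For $\varepsilon\le1/4$,
$$w_{2\varepsilon}(U)-3\le Q^{\rm ran}_{2\varepsilon}(U)\le Q^{\rm det}_{2\varepsilon}(U)\le\big(w_\varepsilon(U)+3\big)\big(\log_2\log_2(1/\varepsilon)+O(1)\big).$$
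Thus the static condition (2) determines which families permit early stopping on every input, up to a factor two in tolerance and a double logarithm in cost.

## 4 FROM HYPOTHETICAL CERTIFICATES TO AN ACTUAL ONE

Suppose $n_\varepsilon(U)\le n$. Every $x\ne0$ has a subspace $V(x)$ of dimension at most $n$ with
$$M(x+z)\le M(x)+\varepsilon\|x+z\|^2\qquad\text{for all }z\perp V(x). \tag{3}$$
Scaling $z$ to infinity shows that any of these subspaces can also serve as $V(0)$. Since $U$ is known, choosing $V(x)$ for a hypothetical gradient $x$ costs no query. The choice can be made semialgebraic, hence measurable.

Let $A=\min_{x\in F}M(x)$. For a fixed $\beta\ge\varepsilon$, the selector maintains
$$M(x)\le A+\beta\big(\|x\|^2+r\|p\|^2\big)\qquad\text{for all }x\in F \tag{4}$$
and drives $r$ toward zero.

**Lemma 5 (One batch).** *Suppose (4) holds with $r>0$. Define $r'>0$ by $r'+r'^2=r$, and let*
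$$x^\circ=\arg\min_{x\in F}\big\{M(x)+\beta(1+r')\|x\|^2\big\}.$$
*After querying $x^\circ$ and a basis of $V(x^\circ)$, the new history satisfies (4) with $r'$ in place of $r$.*

**Why two terms?** For large $r$, the recursion takes a square root, which gives the double logarithm. For small $r$, it adds almost one to $1/r$, which gives $1/\gamma$.

Inequality (4) controls the best score but does not identify a candidate that achieves it. A few more queries supply one.

**Lemma 6 (From a score to a choice).** *Suppose $M(x)\le A+\bar\varepsilon\|x\|^2$ on $F$, where $\bar\varepsilon>0$. If $N$ is a power of two, then $1+\log_2N$ further queries certify a candidate to tolerance $\bar\varepsilon(1+N^{-1/2})$.*

**Proof idea.** Duality gives a mixture of candidates whose squared score is $A$ throughout the fiber. We replace it by an average of $N$ candidates and halve that list repeatedly. Appendix A proves both lemmas and Theorem 2.

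## 5 BOTH TERMS ARE NECESSARY

Both hard families hide a chain through $L+1$ layers of coordinate blocks. Each block has dimension $\Theta(n)$, and its content names the next block. A small Gaussian perturbation prevents exact queries from skipping ahead. Locating the last block then takes $\Omega(nL)$ queries, and no choice is justified while that block remains unmeasured. The main task is to give short certificates to *all* gradients, including those that contain no chain.

**The cost of small slack.** In the first family, each challenger beats a default by more than the tolerance only near one target vector. Two consecutive blocks exclude all targets except those with one particular endpoint. Each link has squared length of order $1/L$, so the family withstands a relative slack of that order.

**The cost of high accuracy.** The second family is a smooth surface with nested flat pieces at $L$ scales. Its curvature outside those pieces makes the tangent space at a best candidate, with $O(n)$ further directions, a certificate. Successive scales are fixed powers of one another, which allows $L$ of order $\log\log(1/\varepsilon)$.

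Appendix B gives the constructions and passes to finite families.

## 6 RELATED WORK

**Robust selection and sufficient data.** The model and the predicate behind (2) are due to Anonymous (2027), building on minimax-regret elicitation (Boutilier et al., 2006). That paper gives a necessary spectral condition for early stopping and selectors for particular families. Bennouna et al. (2026) characterize nonadaptive measurements sufficient for linear optimization. Ye et al. (2026) introduce pointwise sufficiency, an exact-optimality counterpart of Definition 1. Under nondegeneracy, their adaptive procedure uses at most as many queries as the dimension spanned by differences of possible optima. That dimension can be far larger than the approximate certificate size.

**Finding versus verifying.** Querying the certificate of a consistent hypothesis is a classical strategy. It gives the quadratic bound on Boolean decision-tree depth in terms of certificate complexity (Buhrman & de Wolf, 2002), and a related strategy underlies extended teaching dimension (Hegedűs, 1995). Cohen-Addad et al. (2025) reduce linear optimization to certification under comparison queries. Their general bounds depend on the number of candidates, or on the dimension and bit complexity. Here the overhead depends only on the two tolerances.

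**Adaptive linear information.** Krieg et al. (2024) compare adaptive with nonadaptive information, whereas our benchmark may choose its queries knowing the input. Double logarithms also arise in adaptive sparse recovery (Indyk et al., 2011). Our lower bound borrows pointer chasing (Nisan & Wigderson, 1993) and the use of Gaussian perturbations against exact adaptive measurements (Price & Woodruff, 2013). The nested flat pieces are in the spirit of Nemirovski & Yudin (1983). Lemma 5 uses a proximal step, and Lemma 6 uses Maurey's sampling argument (Pisier, 1981).

## 7 DISCUSSION AND CONCLUSION

If short justifications exist for every gradient, an auditor can find a slightly weaker one at nearly the same cost. Demanding the identical tolerance can make the search exponentially longer.

The comparison is between worst cases, since the selector uses certificates at gradients other than the true one. We count only queries and do not claim that smallest certificates can be computed efficiently. The hard families are very large, and their constants are not optimized. The sharp leading constants and the regime $n\ll\log(1/(\varepsilon\gamma))$ remain open.

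## A PROOF OF THE UPPER BOUND

The minimum defining $A$ is attained because $\sqrt M$ is polyhedral and nonnegative.

### A.1 One batch

We prove Lemma 5. Primes denote the new history. Put
$$\lambda=\frac1{1+r'},\qquad \delta=p'-p,\qquad \xi=x^\circ-p.$$
Both $\delta$ and $\xi$ lie in $W'\cap W^\perp$. First-order optimality of $x^\circ$ gives
$$M(x)\ge M(x^\circ)-\frac{2\beta}\lambda\langle x^\circ,x-x^\circ\rangle\qquad(x\in F).$$
Since $x^\circ\in W'$, the inner product equals $\langle\xi,\delta-\xi\rangle$ throughout $F'$. Hence
$$M(x^\circ)\le A'+\frac{2\beta}\lambda\langle\xi,\delta-\xi\rangle. \tag{5}$$

For $z\perp W'$, write
$$p'+z=(1-\lambda)(x^\circ+z)+\lambda(p+\omega+z),\qquad \omega=\frac{\delta-(1-\lambda)\xi}\lambda.$$
Bound $M$ at the first point by (3) and (5). The second point lies in $F$, so (4) applies there. Convexity and $A\le A'$ give
$$M(p'+z)\le A'+\beta\big[(1+\lambda r)\|p\|^2+\|z\|^2+S\big],$$
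where
$$S=\frac{2(1-\lambda)}\lambda\langle\xi,\delta-\xi\rangle+(1-\lambda)\|\xi\|^2+\lambda\|\omega\|^2=\frac{\|\delta\|^2-(1-\lambda)\|\xi\|^2}\lambda.$$
Now $\lambda r=r'$ and $1/\lambda=1+r'$. The bracket is therefore at most $(1+r')\|p'\|^2+\|z\|^2$, as required. ∎

### A.2 Selecting one candidate

We prove Lemma 6. If $A=0$, every candidate is already certified. Otherwise put
$$a=\sqrt A,\qquad a_j=\langle p,u_j\rangle,\qquad v_j=P_{W^\perp}u_j.$$
Then $a=\min_{z\perp W}\max_j(a_j+\langle z,v_j\rangle)$. Linear programming duality gives a probability vector $\pi$ with
$$\sum_j\pi_ja_j=a,\qquad\sum_j\pi_jv_j=0.$$
We use the tangent inequality
$$[s]_+^2\ge A+2a(s-a)\qquad(s\in\mathbb R). \tag{6}$$
The hypothesis at $x=p+(a/\bar\varepsilon)v_j$, combined with (6), gives
$$2a(a_j-a)+A\|v_j\|^2/\bar\varepsilon\le\bar\varepsilon\|p\|^2.$$
Averaging under $\pi$ yields $A\sum_j\pi_j\|v_j\|^2\le\bar\varepsilon^2\|p\|^2$.

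Let $\bar u$ be the mean of $N$ independent candidates drawn from $\pi$. Put $\bar v=P_{W^\perp}\bar u$ and $\eta=\bar\varepsilon/\sqrt N$. The residuals have mean zero, so
$$\mathbb E\big[2a(a-\langle p,\bar u\rangle)+A\|\bar v\|^2/\eta\big]\le\eta\|p\|^2.$$
Fix a list for which the bracket is at most $\eta\|p\|^2$. Finding it requires no query and no randomness. For $x=p+z\in F$, combine (6) with $-2a\langle z,\bar v\rangle\le A\|\bar v\|^2/\eta+\eta\|z\|^2$ to get
$$[\langle x,\bar u\rangle]_+^2\ge A-\eta\|x\|^2.$$

Query $\bar u$. Next query the mean of half the list, which also determines the mean of the other half, and keep the half with the larger response. After $\log_2N$ halvings, one candidate $u_k$ remains, with $\langle g,u_k\rangle\ge\langle g,\bar u\rangle$. Both vectors lie in the measured span, so this inequality holds on the whole final fiber. Thus (1) holds with tolerance $\bar\varepsilon+\eta$. ∎

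### A.3 Counting the batches

We prove Theorem 2. Set $\beta=\varepsilon(1+\gamma^2/16)$ and first query a basis of $V(0)$. Subadditivity of $\sqrt M$ and Cauchy–Schwarz give, for $z\perp W$,
$$M(p+z)\le\big(\|p\|+\sqrt\varepsilon\|z\|\big)^2\le\frac\beta{\beta-\varepsilon}\|p\|^2+\beta\|z\|^2.$$
Thus (4) holds with $r=r_0:=16/(\varepsilon\gamma^2)$.

Apply Lemma 5 repeatedly. Since $r'\le\sqrt r$, we have $r\le2$ after $\lceil\log_2\log_2r_0\rceil$ batches, and $r\le1$ after one more. This takes $\log_2\log_2(1/\varepsilon)+O(\log(2/\gamma))$ batches.

From then on, the identity
$$\frac1{r'}=\frac1r+\frac1{1+r'}$$
shows that each batch increases $1/r$ by at least $1/2$. After $i$ further batches, $r\le2/(i+2)$. The $i$th increase is therefore at least $1-2/(i+2)$, and summing gives $1/r\ge1+i-2\ln(i+1)$. Hence $r\le\gamma/(1+\gamma)\le\gamma-\gamma^2/2$ after $1/\gamma+O(\log(2/\gamma))$ further batches.

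Finally apply Lemma 6 with $\bar\varepsilon=\beta(1+r)$ and the least power of two $N\ge256/\gamma^4$. This uses $O(\log(2/\gamma))$ single-query batches and certifies tolerance at most
$$\varepsilon(1+\gamma^2/16)^2(1+\gamma-\gamma^2/2)\le(1+\gamma)\varepsilon.\qquad∎$$

## B PROOF OF THE LOWER BOUND

### B.1 A chain that exact queries cannot skip

Fix $L\ge1$ and an even $m\ge8$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$. For $1\le t\le L$, take a finite code $\mathcal A_t\subset\mathbb B$ and a radius $0<\rho_t\le1$ satisfying
$$|\mathcal A_t|\,\rho_t^{m/2}\ge30^m. \tag{7}$$
Put $\mathcal A_0=\{0\}$. Let $X$ be the orthogonal sum of blocks $X_{t,c}$ over $0\le t\le L$ and $c\in\mathcal A_t$, with isometries $J_{t,c}$ from $\mathbb R^m$ onto $X_{t,c}$. Fix a unit vector $\mathbf e\in\mathbb R^m$ and write $f_c=J_{L,c}\mathbf e$. The ambient space contains $X$ and a unit vector $e_0\perp X$.

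Draw all $c_t\in\mathcal A_t$ and $\xi_t\in\mathbb B$, for $1\le t\le L$, uniformly and independently. Put $z_t=c_t+\rho_t\xi_t$ and $c_0=\xi_0=z_{L+1}=0$. For fixed $k_1,k_2\in[0,1]$, define the *chain vector*
$$\mu=\sum_{t=0}^LJ_{t,c_t}\mu_t,\qquad \mu_t=k_1z_{t+1}-k_2\xi_t. \tag{8}$$
It satisfies $\|\mu\|^2\le9(L+1)\le18L$.

An *$L$-phase selector* is a randomized selector with $L$ phases. Each phase consists of either at most $m/2$ adaptive queries or one batch of at most $2^{m/4}$ queries.

**Lemma 7.** *Suppose $0<\zeta\le1/10$ and*
$$2^{m/2}\ge10^4L^4/\zeta^2. \tag{9}$$
*There is a random input $g$, coupled with the chain, such that every $L$-phase selector ends, with probability at least $3/4$, with*
$$\|P_W(g-e_0-\mu)\|\le\zeta,\qquad\|P_Wf_{c_L}\|\le\zeta.$$

*Proof.* **One link.** We first show that $m/2$ adaptive linear measurements of $z_t$ identify $c_t$ with probability at most $2^{-m}$. It suffices to treat a deterministic guess $\hat c(z)\in\mathcal A_t$ that uses exactly $m/2$ independent measurements. Let
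$$S=\{z:\|z-\hat c(z)\|\le\rho_t\}\subset2\mathbb B.$$
The success probability is $\operatorname{vol}(S)/(|\mathcal A_t|\rho_t^m\omega_m)$. Here $\omega_k$ is the volume of the unit $k$-ball, and $(2/\sqrt k)^k\le\omega_k\le(2\pi e/k)^{k/2}$.

To bound the volume, run the guess on $Z\sim N(0,I/m)$. Given the responses, $Z$ is Gaussian on an affine space of dimension $m/2$, with density at most $(m/2\pi)^{m/4}$. Hence $\Pr(Z\in S)\le(2e)^{m/4}\rho_t^{m/2}$. The density of $Z$ on $2\mathbb B$ is at least $(m/2\pi)^{m/2}e^{-2m}$. The success probability is therefore at most
$$\frac{\big((2e)^{1/4}e^2\sqrt{\pi/2}\big)^m}{|\mathcal A_t|\rho_t^{m/2}}\le\frac{15^m}{30^m}=2^{-m}.$$

**The input.** Put $q=L2^{m/4}$, which bounds the total number of queries, and $\nu^2=\zeta^2/(16q)$. Let $g=e_0+\mu+\nu G$ for an independent standard Gaussian vector $G$.

Fix the selector's seed, discard redundant queries, and orthonormalize the others to $w_1,w_2,\dots$. The responses have the law of
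$$\langle w_i,e_0+\mu\rangle+\nu G_i,$$
where the $G_i$ are independent standard Gaussians, independent of the chain. Define a surrogate experiment in which, during phase $t$, we omit layers $t,\dots,L$ of $\mu$ from this formula.

**Comparison with the surrogate.** In the surrogate, condition on all $G_i$ and on $(c_s,\xi_s)_{s<t}$. The earlier phases are then determined, and each response in phase $t$ is an affine measurement of $z_t$. A query $w_i$ in that phase depends on at most $m/2$ such measurements, and on none if the phase is a batch.

The numbers $\|P_{X_{t,c}}w_i\|^2$, for $c\in\mathcal A_t$, sum to at most one. They can thus be used as probabilities for guessing $c_t$. For $s>t$, the label $c_s$ is independent of $w_i$, and $|\mathcal A_s|\ge2^m$. Consequently
$$\mathbb E\|P_{X_{s,c_s}}w_i\|^2\le2^{-m}\qquad(t\le s\le L). \tag{10}$$
By Cauchy–Schwarz, the omitted part of each response has second moment at most $18L^22^{-m}$.

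Apply the chain rule for relative entropy to the joint law of the chain and the responses:
$$\mathrm{KL}(\text{surrogate}\,\|\,\text{real})\le\frac{18qL^22^{-m}}{2\nu^2}=\frac{144L^42^{-m/2}}{\zeta^2}\le0.0144.$$
Pinsker's inequality bounds their total variation distance by $0.09$.

In the surrogate, (10) gives $\mathbb E\|P_Wf_{c_L}\|^2\le q2^{-m}\le10^{-4}\zeta^2$. In the real experiment, $\mathbb E\|\nu P_WG\|^2\le q\nu^2=\zeta^2/16$. By Markov's inequality, the total failure probability is at most $0.09+10^{-4}+1/16<1/4$. The input law does not depend on the seed, so we may average over seeds. ∎

### B.2 From a hidden chain to a finite hard family

**Lemma 8.** *Assume the hypotheses of Lemma 7. Let $\bar U$ be a compact set of unit vectors, and put $\bar M(x)=\max_{u\in\bar U}[\langle x,u\rangle]_+^2$. Suppose the following hold.*

*(a) Every $g$ has a subspace $V$ of dimension at most $n-2$ such that $\bar M(g')\le\bar M(g)+\varepsilon_1\|g'\|^2$ for all $g'\in g+V^\perp$.*

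*(b) For every chain, with $g^0=e_0+\mu$, there is $a\in[0,2]$ such that both vectors $g^\pm=g^0\pm af_{c_L}$ satisfy $\bar M(g^\pm)\ge\bar M(g^0)+\varepsilon_2\|g^\pm\|^2$.*

*Then any finite $\zeta$-net $U\subset\bar U$ has $n_{\varepsilon_1+2\zeta}(U)\le n$. Moreover, every $L$-phase selector for $U$ has a fixed input on which, with probability at least $3/4$, it certifies no tolerance below $\varepsilon_2-26\zeta$.*

*Proof.* Quality is 2-Lipschitz in the candidate and in the normalized gradient. Adjoin to $V$ a best member of $\bar U$ at $g$ and a net point within $\zeta$ of it. This subspace certifies the net point to tolerance $\varepsilon_1+2\zeta$.

On the event in Lemma 7, the fiber contains $g^\pm+P_W(g-g^\pm)$, which is within $3\zeta$ of $g^\pm$. For any candidate $u_k$, one of the two signs gives $\langle g^\pm,u_k\rangle\le\langle g^0,u_k\rangle$. At that vector, (b) shows that the quality of $u_k$ is at least $\varepsilon_2$ below the best in $\bar U$.

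Passing to the net reduces this gap by at most $2\zeta$. Since $\|g^\pm\|\ge1$, passing to the nearby point of the fiber moves the normalized gradient by at most $6\zeta$, and so changes the gap by at most $24\zeta$. Averaging over $g$, which is nonzero almost surely, gives a fixed input. ∎

### B.3 The family for small slack

**Construction.** Set $\rho=10^{-5}$. Take a maximal $4\rho$-separated subset of $\mathbb B$ containing zero, and delete zero. The resulting code has at least $(4\rho)^{-m}-1\ge(8\rho)^{-m}$ points. Use it in every layer $t\ge1$ with $\rho_t=\rho$, so that (7) holds. Put
$$k_1=\frac1{4\sqrt L},\qquad k_2=0,\qquad r=k_1\rho.$$
Every chain vector has norm at most $1/2$ and vanishes in layer $L$. Call
$$w=\mu\pm\sqrt{4-\|\mu\|^2}\,f_{c_L}$$
a *target* of *class* $c_L$. Each target has norm two. The unit vectors $\vartheta_c=(c,\sqrt{1-\|c\|^2})\in\mathbb R^{m+1}$ are $4\rho$-separated.

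Write gradients as $(g_0,\lambda,x)\in\mathbb R\oplus\mathbb R^{m+1}\oplus X$, with $e_0$ the first axis. For small $\eta>0$, set
$$P=\tfrac12+\eta,\qquad Z=P+4\eta,\qquad\sigma=\tfrac12\eta r^2,\qquad\chi=\sqrt{(1+\sigma)/Z}.$$
The family $\bar U$ consists of the *defaults* $2^{-1/2}(\pm1,\vartheta,0)$ for all unit $\vartheta$, and the *challengers*
$$u_w=(\chi P,\ b\vartheta_c,\ \chi\eta w)$$
for all targets $w$. Here $c$ is the class of $w$, and $b>0$ makes the norm one. As $\eta\to0$, we have $\chi\to\sqrt2$ and $b\to1/\sqrt2$, uniformly in $L$ and $m$. Below, $\eta$ is smaller than a suitable absolute constant.

**Two blocks exclude all but one class.** Given $x\in X$ and $\tau\ge0$, we claim that there are at most two blocks, with joint projection $\Pi$, such that
$$\|\Pi(x-\tau w)\|\ge r\tau \tag{11}$$
for all targets outside at most one class.

The claim is trivial for $\tau=0$. Otherwise put $\hat x=x/(k_1\tau)$ and start at $X_{0,0}$. If the current block is in a layer $t<L$ and the content of $\hat x$ there is at distance less than $2\rho$ from a codeword $c$, move to $X_{t+1,c}$. Otherwise stop. Choose the last block visited and its predecessor, if any.

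Suppose (11) fails for $w$. Then $w/k_1$ is at distance less than $\rho$ from $\hat x$ on these blocks. On the predecessor, it is therefore at distance less than $3\rho$ from the codeword that the walk followed. In layers below $L$, every block of $w/k_1$ is zero or within $\rho$ of a codeword. Separation forces the chain of $w$ to visit the predecessor and follow the same codeword.

The chain thus visits the last block of the walk. This also holds when there is no predecessor. If that block were in a layer below $L$, the content of $\hat x$ there would be at distance less than $2\rho$ from a codeword, and the walk would have continued. Hence the block is in layer $L$ and determines the class of $w$.

**Condition (a).** Fix $g=(g_0,\lambda,x)$ and put $\tau=|g_0|+\|\lambda\|/(2P)$. By separation, all classes but at most one satisfy $\langle\lambda,\vartheta_c\rangle\le(1-2\rho^2)\|\lambda\|$. Since $2b/\chi\to1$, these classes satisfy
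$$b\langle\lambda,\vartheta_c\rangle\le\chi\|\lambda\|/2. \tag{12}$$
At most two classes are exceptions to (11) or (12). Let $V$ be spanned by the coordinates outside $X$, the blocks in (11), the vector $g$, and $f_c$ for each exceptional class. Then $\dim V\le3m+5$.

Let $g'=g+z=(g_0,\lambda,x')$ with $z\perp V$. The defaults lie in $V$, so their responses are unchanged. An exceptional challenger is within $\chi\eta/2\le3\eta/4$ of $V$. Using $\bar M(g)\le\|g\|^2$ and $g\perp z$, we get
$$[\langle g',u_w\rangle]_+^2\le\Big(\sqrt{\bar M(g)}+\tfrac34\eta\|z\|\Big)^2\le\bar M(g)+\eta\|g'\|^2.$$

For any other challenger, (12) gives $\langle g',u_w\rangle\le\chi(P\tau+\eta\langle x',w\rangle)$. Put
$$N=P\tau^2+\eta\|x'\|^2,\qquad D=\|x'-\tau w\|.$$
By (11), $\tau\le D/r$. Hence $\|x'\|\le3D/r$ and $N\le(P+9\eta)D^2/r^2\le D^2/r^2$. Direct expansion gives
$$ZN-(P\tau+\eta\langle x',w\rangle)^2=P\eta D^2+\eta^2\big(4\|x'\|^2-\langle x',w\rangle^2\big)\ge P\eta r^2N\ge\sigma ZN.$$
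Therefore $[\langle g',u_w\rangle]_+^2\le(1+\sigma)(1-\sigma)N\le N$. The best default shows that
$$N\le\tfrac12(|g_0|+\|\lambda\|)^2+\eta(g_0^2+\|x'\|^2)\le\bar M(g)+\eta\|g'\|^2.$$
Thus (a) holds with $\varepsilon_1=\eta$ whenever $n\ge3m+7$.

**Condition (b).** At $g^0=(1,0,\mu)$, every target satisfies $|\langle\mu,w\rangle|\le1/4$. Each challenger therefore has squared response at most
$$\frac{(1+\sigma)(1/2+5\eta/4)^2}{1/2+5\eta}\le\frac12.$$
The defaults then give $\bar M(g^0)=1/2$.

Let $w^\pm$ be the two targets of this chain and $g^\pm=(1,0,w^\pm)$. Then $\|g^\pm\|^2=5$, and the challenger $u_{w^\pm}$ gives
$$\bar M(g^\pm)\ge(1+\sigma)Z\ge\tfrac12+5\eta+\tfrac12\sigma.$$
Thus (b) holds with $\varepsilon_2=\eta\big(1+\rho^2/(320L)\big)$.

**Parameters.** Take
$$\zeta=\frac{\varepsilon\gamma}{100},\qquad\eta=\varepsilon-2\zeta,\qquad L=L_1:=\Big\lfloor\frac{\rho^2}{640\gamma}\Big\rfloor,$$
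provided $L_1\ge1$. Then $\varepsilon_1+2\zeta=\varepsilon$ and
$$\varepsilon_2-26\zeta\ge(1+2\gamma)\varepsilon-32\zeta>(1+\gamma)\varepsilon.$$

### B.4 The family for high accuracy

**Nested balls.** Let $K_0\ge240^2$ be an absolute constant, chosen below. Define
$$Y_L=K_0(L+1),\quad Y_{t-1}=2Y_t^6,\qquad r_0=1,\quad r_t=\frac{r_{t-1}}{2Y_t^2},\qquad\alpha_t=\frac{Y_t}{r_t},\qquad\rho_t=Y_t^{-3}.$$
For $1\le t\le L$, substitution gives
$$\alpha_t=\rho_t\alpha_{t-1},\qquad\tfrac12\alpha_t^2r_{t-1}=\alpha_{t-1}. \tag{13}$$
Let $\mathcal A_t$ be a maximal $8Y_t^{-2}$-separated subset of $\mathbb B$. It has at least $(Y_t^2/8)^m$ points, so (7) holds. Take $k_1=k_2=1$.

For a word $v=(c_1,\dots,c_t)$, put $s_v=\frac12\sum_{i\le t}r_{i-1}c_i$. Sibling centers are at least $8r_t$ apart. The ball $B(s_v,4r_t)$ lies in the ball of radius $r_{t-1}$ about the parent's center. By induction, the open balls $B(s_v,4r_t)$ of each level are disjoint and lie in $\mathbb B$.

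**Flat pieces.** Fix a smooth nondecreasing function $\varphi$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$. For $t\ge1$, define
$$h_t(s)=\frac{\|s\|^2}2+r_t^2\sum_v\int_{\|s-s_v\|/r_t}^\infty(1-\varphi(a))\,a\,da,$$
$$y_t(s)=\sum_v\Big(1-\varphi\big(\|s-s_v\|/r_t-2\big)\Big)J_{t,c_t}(s-s_v),$$
where the sums run over words $v=(c_1,\dots,c_t)$. Put $y_0(s)=J_{0,0}s$.

On $B(s_v,4r_t)$,
$$\nabla h_t(s)=s_v+\varphi(\|s-s_v\|/r_t)(s-s_v).$$
Thus $h_t$ is smooth and convex. It has gradient $s_v$ on $B(s_v,r_t)$ and Hessian $I$ outside the balls of radius $2r_t$. The map $y_t$ is affine on each ball of radius $3r_t$. The operator norms of $\nabla^2h_t$, $Dy_t$, and $r_tD^2y_t$ are bounded by constants depending only on $\varphi$.

Set $\alpha_{L+1}=0$ and
$$y=\sum_{t=0}^L\alpha_ty_t,\qquad h=\sum_{t=1}^L(\alpha_t^2-\alpha_{t+1}^2)h_t.$$

**Curvature controls the change of direction.** For a smooth map $f$ and points $s,s'$, write $R_f=f(s')-f(s)-Df(s)(s'-s)$. We claim that
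$$\|R_y\|^2\le C_1R_h, \tag{14}$$
where $C_1$ depends only on $\varphi$.

Fix $t\ge1$. If the segment $[s,s']$ lies in one of the closed balls of radius $3r_t$, then $R_{y_t}=0$ and $R_{h_t}\ge0$.

Otherwise, each ball of radius $2r_t$ met by the segment contains length at most $4r_t$ of it. The surrounding shell between radii $2r_t$ and $3r_t$ contains length at least $r_t$. The shells are disjoint, so $\nabla^2h_t=I$ on at least a fifth of the segment. Taylor's formula gives
$$R_{h_t}\ge\|s'-s\|^2\int_{4/5}^1(1-a)\,da=\frac{\|s'-s\|^2}{50},$$
while $\|R_{y_t}\|=O(\|s'-s\|)$.

In both cases $\|R_{y_t}\|^2=O(R_{h_t})$. The layers are orthogonal, $R_{y_0}=0$, and $\alpha_t^2-\alpha_{t+1}^2\ge\alpha_t^2/2$. Summing proves (14).

**Unit candidates.** We have $\sum_t\alpha_t\le2Y_0$ and $1/r_t\le\alpha_t\le Y_0$. Hence a suitable absolute multiple $\Gamma\ge Y_0^2$ of $Y_0^2$ satisfies, on $\mathbb B$,
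$$\|y\|,\ |h|\le\Gamma,\qquad\|R_y\|,\ R_h\le\Gamma\|s'-s\|^2.$$
For $0<\eta\le\Gamma^{-4}$ and $s\in\mathbb B$, define
$$u(s)=\big(\tfrac12-\eta h(s),\ s/\Gamma,\ \eta y(s),\ b(s)\big)\in\mathbb R\oplus\mathbb R^m\oplus X\oplus\mathbb R,$$
where $b(s)>0$ makes the norm one. The first axis is $e_0$. Let $\bar U$ contain these vectors with all sign choices in the first and last coordinates.

Since $u$ takes values on the unit sphere,
$$\langle u(s),R_u\rangle=-\tfrac12\|u(s')-u(s)\|^2\le-\frac{\|s'-s\|^2}{2\Gamma^2}.$$
Also $R_u=(-\eta R_h,0,\eta R_y,R_b)$. Therefore
$$b(s)R_b\le\Big(2\eta\Gamma-\frac1{2\Gamma^2}\Big)\|s'-s\|^2\le-\eta\Gamma\|s'-s\|^2\le-\eta R_h.$$
Since $0<b(s)\le1$, it follows that
$$R_b\le-\eta R_h. \tag{15}$$

**Condition (a).** Fix $g$. By symmetry, assume its first and last coordinates are nonnegative, and let $\tau$ be their sum. Choose $s\in\mathbb B$ maximizing $\langle g,u(s)\rangle$. Let $V$ be spanned by the coordinates outside $X$, the vector $y(s)$, and the range of $Dy(s)$. Then $\dim V\le2m+3$, and $V$ contains $u(s)$ and the range of $Du(s)$.

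For $g'\in g+V^\perp$, the positive signs remain optimal. Fix $s'\in\mathbb B$. First-order optimality of $s$ and (15) give
$$\Delta:=\langle g',u(s')\rangle-\langle g,u(s)\rangle\le\langle g',R_u\rangle\le\eta\big(\|g'\|\|R_y\|-\tau R_h\big).$$
In particular, $\Delta\le4\eta\Gamma\|g'\|$. Applying (14) and maximizing a quadratic in $\tau\sqrt{R_h}$ also gives $\tau\Delta\le\eta C_1\|g'\|^2/4$.

We have $\langle g',u(s')\rangle\le\tau+2\|g'\|/\Gamma$. The inequality $[a]_+^2-[a']_+^2\le2[a]_+[a-a']_+$ now yields
$$[\langle g',u(s')\rangle]_+^2-\bar M(g)\le C_2\eta\|g'\|^2,\qquad C_2=C_1/2+16.$$
Thus (a) holds with $\varepsilon_1=C_2\eta$ whenever $n\ge2m+5$.

**Condition (b).** Fix a chain, and let $v_t=(c_1,\dots,c_t)$ and $s_*=s_{v_L}$. Put $\Phi=\langle\mu,y\rangle-h$, so that $\langle g^0,u(s)\rangle=\frac12+\eta\Phi(s)$. On $B(s_*,r_L)$, summation by parts, (13), and (8) give
$$\nabla h=\sum_{t=1}^L(\alpha_t^2-\alpha_{t+1}^2)s_{v_t}=\sum_{t=1}^L\alpha_{t-1}c_t=\sum_{t=0}^L\alpha_t\mu_t=\nabla\langle\mu,y\rangle.$$
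Hence $\Phi$ is constant on this ball. Taking remainders at $s_*$ and using (14), we obtain for every $s'\in\mathbb B$
$$\Phi(s')-\Phi(s_*)=\langle\mu,R_y\rangle-R_h\le\tfrac14C_1\|\mu\|^2\le\tfrac94C_1(L+1).$$

Let $g^\pm=g^0\pm f_{c_L}$. Since $\alpha_Lr_L=Y_L$,
$$\langle g^\pm,u(s_*\pm r_L\mathbf e)\rangle=\tfrac12+\eta\big(\Phi(s_*)+Y_L\big).$$
Also $\sqrt{\bar M(g^0)}\ge\frac12-\eta\Gamma(1+\|\mu\|)\ge\frac14$. For $K_0>9C_1/4$, these bounds give
$$\bar M(g^\pm)-\bar M(g^0)\ge\tfrac12\eta(L+1)\big(K_0-\tfrac94C_1\big).$$
As $\|g^\pm\|^2\le17(L+1)$, condition (b) holds with $\varepsilon_2=\eta(K_0-9C_1/4)/34$. Choose $K_0$ so that $\varepsilon_2\ge6C_2\eta$.

**Parameters.** Take
$$\zeta=\frac\varepsilon{100},\qquad\eta=\frac\varepsilon{2C_2},\qquad L=L_2:=\Big\lfloor\tfrac13\ln\ln\frac1\varepsilon\Big\rfloor.$$
We have $Y_0\le Y_L^{7^L}$ and $7^L\le(\ln(1/\varepsilon))^{2/3}$, so $\ln\Gamma=o(\ln(1/\varepsilon))$. For small $\varepsilon$, this gives $\eta\le\Gamma^{-4}$, and also $L_2\ge1$. Finally,
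$$\varepsilon_1+2\zeta\le\varepsilon,\qquad\varepsilon_2-26\zeta>2\varepsilon\ge(1+\gamma)\varepsilon.$$

### B.5 Completing the proof

Let $m$ be the largest even integer with $3m+7\le n$. Use whichever family has the larger $L$. Then
$$L=\max\{L_1,L_2\}=\Omega\big(1/\gamma+\log\log(1/\varepsilon)\big).$$
In both cases, $L\le1/(\varepsilon\gamma)$ and $\zeta\ge\varepsilon\gamma/100$. Condition (9) therefore follows from $n\ge C_*\log(1/(\varepsilon\gamma))$ when $C_*$ is large enough.

Lemma 8 gives a finite unit family with $n_\varepsilon(U)\le n$. For this family, every $L$-phase selector fails to certify tolerance $(1+\gamma)\varepsilon$ with probability at least $3/4$ on some fixed input. Any selector with at most $Lm/2$ queries is an $L$-phase selector. So is any selector with at most $L$ batches of at most $2^{m/4}$ queries. Since $m=\Theta(n)$, both assertions of Theorem 3 follow. ∎
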